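# On the Self-Stabilisation of the Fuzzy ARTMAP Neural Network under Slow Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuzzy ARTMAP is usually called stable because its weights can only decrease. When learning is slow, this limits neither the number of categories nor the number of wrong predictions. This article studies both numbers when complement coded patterns from a finite, non-contradictory training set are presented indefinitely, in exact arithmetic.

We prove that for every setting of the parameters, almost every set of class-labelled patterns and every order of presentation, only finitely many categories are committed. Moreover, all but finitely many trials with a wrong prediction end in the *match tracking anomaly* (*MTA*). With fast commitment and minimal match tracking, wrong predictions therefore cease. Exceptional training sets exist: in that same mode, for every choice parameter and every learning rate and vigilance below 1, six suitably presented points in the plane generate infinitely many categories. Finally, when the targets are themselves clustered by slow learning and are presented before the inputs, it is undecidable whether the repair proposed by Bartfai ever stops the *MTA* from recurring.

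**Keywords:** Fuzzy ARTMAP, Slow learning, Stability, Match tracking, Category proliferation, Undecidability.

## 1 Introduction

ARTMAP (Carpenter et al., 1991a) and Fuzzy ARTMAP (Carpenter et al., 1992) were designed to learn stably from arbitrary input sequences. Stability has two parts: no prototype should return to an earlier value, and an infinite presentation should create only finitely many categories (Moore, 1989; Brito da Silva et al., 2019). The first part holds because weights never increase. The second is more delicate, since match tracking can create a new category for a pattern that has been learned many times before.

For fast learning there are good answers. Georgiopoulos et al. (1994) proved that binary ARTMAP with a small choice parameter learns a many-to-one map in at most $M-1$ passes, where $M$ is the number of ones in each input. Bounds for unsupervised Fuzzy ART were given by Huang et al. (1995) and Georgiopoulos et al. (1999). Anagnostopoulos and Georgiopoulos (2002) showed that the regions from which a category can accept patterns shrink during training. Contradictory data are a known obstacle to learning (Carpenter and Markuzon, 1998).

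Bartfai (1995) showed that non-contradictory data can cause trouble too. A target inside two categories moves from one to the other when their order of specificity changes, and this leads to the match tracking anomaly (*MTA*). He found one such mechanism that is independent of the choice parameter and another that depends on it. He closed by asking how his theorems change with continuous inputs and slow learning.

Slow learning changes the problem considerably. With fast learning, a finite training set admits only finitely many prototypes. With slow learning it admits infinitely many, a category may keep moving forever, and the captures that Bartfai described may recur without end. We know of no earlier proof or disproof that slow-learning Fuzzy ARTMAP stabilises on finite, non-contradictory training sets.

Our main result (theorem 1) is that with fixed class labels it does so for almost every training set, whatever the parameters and the order of presentation. The *MTA* is then the only error that can persist. The same holds for *every* training set, binary ones included, if the choice parameter is at most half the vigilance and the match tracking increment avoids a countable set.

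Theorem 2 shows that neither hypothesis of theorem 1 can be dropped. It gives two ways of obtaining infinitely many categories, one independent of the choice parameter and one not. Theorem 3 returns to Bartfai's setting, where the targets are clustered as well, and shows that eventual freedom from the *MTA* is undecidable there.

Section 2 describes the network, and section 3 defines self-stabilisation and match ties. The three theorems are stated and proved in sections 4.1 to 4.3. Section 5 discusses their consequences and limits, and section 6 concludes.

## 2 The Fuzzy ARTMAP network

A vector of attributes $\mathbf a\in[0,1]^M$ is presented as the pattern $\mathbf x=(\mathbf a,\mathbf 1-\mathbf a)$. We write $|\cdot|$ for the $\ell_1$ norm and $\wedge$ for the componentwise minimum, so $|\mathbf x|=M$. Inequalities between vectors are componentwise.

A *training set* is a finite set of distinct patterns, each with one class. A *training sequence* is any infinite sequence of its members. Until section 4.3 the classes are fixed, as they are when the ART$_b$ vigilance is 1. The network starts untrained, has an unlimited supply of nodes, and computes exactly.

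The parameters are:

- the choice parameter $\alpha>0$ (called $\beta$ by Bartfai);
- the baseline vigilance $0<\rho\le1$;
- the learning rate $0<\beta<1$, with $\lambda=1-\beta$;
- the commitment rate $0<\beta_0\le1$;
- the match tracking increment $\varepsilon\ge0$;
- the activation $T_0\in[0,M/(\alpha+2M)]$ of an uncommitted node.

The case $\beta_0=1$, or *fast commitment*, is the fast-commit slow-recode option of Carpenter et al. (1991b). The case $\varepsilon=0$ is *minimal* match tracking. The two extreme values of $T_0$ give the two usual conventions for uncommitted nodes.

Each category has a class and a weight vector $\mathbf w$. Its *match* with $\mathbf x$ is $|\mathbf x\wedge\mathbf w|$, and its *activation* is

$$T(\mathbf x,\mathbf w)=\frac{|\mathbf x\wedge\mathbf w|}{\alpha+|\mathbf w|}.$$

In a trial, the categories with $T\ge T_0$ are examined in decreasing order of activation, older ones first in case of equality.

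1. A category *passes* if its match is at least $\rho M$ and exceeds $|\mathbf x\wedge\mathbf w_K|+\varepsilon$ for every category $K$ that has already made a wrong prediction in this trial.
2. If it passes and has the class of $\mathbf x$, it *resonates*. Its weight becomes $\lambda\mathbf w+\beta(\mathbf x\wedge\mathbf w)$ and the trial ends.
3. If it passes and has another class, it makes a *wrong prediction*. If in addition $|\mathbf x\wedge\mathbf w|+\varepsilon\ge M$, no node can meet the raised vigilance and the trial ends without learning. This is the *MTA*. Otherwise the search continues.
4. If the search is exhausted, a new category is *committed*, with the class of $\mathbf x$ and weight $(1-\beta_0)\mathbf 1+\beta_0\mathbf x$.

Weights never increase, so each has a limit. Resonance leaves $\mathbf x\wedge\mathbf w$ unchanged, so $|\mathbf w|\ge\rho M$ at all times. For the same reason, a resonance that changes $\mathbf w$ strictly raises $T(\mathbf x,\mathbf w)$. If $\mathbf x$ is presented again immediately, the search runs through an initial part of its previous course and ends at the same category. We use this *repetition property* whenever a pattern is presented several times in a row.

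We shall measure weights against a reference vector $\mathbf z\ne\mathbf 0$. Put

$$E=\alpha+|\mathbf z|,\qquad \theta=\alpha/E,\qquad G=|\mathbf w|-|\mathbf z|,\qquad \delta=|\mathbf w|-|\mathbf x\wedge\mathbf w|.$$

Then $0<\theta<1$, and

$$|\mathbf x\wedge\mathbf w|=|\mathbf z|+G-\delta,\qquad T=1-\frac{\alpha+\delta}{E+G}=1-\theta+\frac{\theta G-\delta}{E+G}.\tag{1}$$

When $\mathbf w\ge\mathbf z$, we call the components of $\mathbf w-\mathbf z$ the *gaps* of the category, and their sum $G$ its *total gap*.

## 3 Self-stabilisation and match ties

We say that the network *self-stabilises* on a training sequence if it commits finitely many categories, and all but finitely many of the trials that contain a wrong prediction end in the *MTA*.

With fast commitment, a category committed by $\mathbf x'$ has match at most $M-|\mathbf a-\mathbf a'|$ with $\mathbf x$. The *MTA* is then impossible if $\varepsilon$ is smaller than the least distance between attribute vectors of different classes. In that case self-stabilisation means that wrong predictions cease.

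With slow commitment the allowance for the *MTA* is necessary. Suppose the first pattern has all its attributes in $(0,1)$. Its new category matches every sufficiently close pattern perfectly, so a close pattern of another class meets the *MTA* for as long as it is repeated. Thus the guarantees in theorems 1 and 3 of Bartfai (1995) do not carry over to slow commitment.

We next describe the weights that can occur. Fix a class $y$ and a component $f$, and let $C$ be the set of values $x_f$ in that class. Let $V$ be the smallest set that contains the *starting values* $c$ and $1-\beta_0+\beta_0c$ for $c\in C$, and is closed under

$$v\mapsto\lambda v+\beta c\qquad(c\in C,\ c<v).$$

Let $W_y$ be the product of these sets over all components. It contains every weight that a category of class $y$ can have.

**Lemma 1** *The set $W_y$ is countable and compact. If $\mathbf w_n\to\mathbf w$ in $W_y$, then $\mathbf w_n\ge\mathbf w$ for all large $n$.*

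The last property is related to the well-quasi-ordering theorem of Higman (1952), but we give a direct proof.

**Proof:** It suffices to treat one set $V$, which is clearly countable. Call $v$ *bad* if it is the limit of a sequence $v_n\in V$ and either $v\notin V$, or $v_n<v$ for all $n$. We must show that no value is bad.

If $v$ is bad, only finitely many $v_n$ are starting values. Along a subsequence, therefore, $v_n=\lambda v_n'+\beta c$, with $v_n'\in V$ and a fixed $c\in C$ satisfying $c<v_n$. In both cases of the definition, $c<v$. The $v_n'$ converge to

$$v'=v+\beta(v-c)/\lambda.$$

This value is bad too: $v\notin V$ implies $v'\notin V$, and $v_n<v$ implies $v'_n<v'$.

Repeating the step gives an infinite increasing sequence of bad values in $[0,1]$. Some $c$ is used infinitely often, and the corresponding increments are bounded away from zero. This is impossible. □

A training set has a *match tie* if there are a pattern $\mathbf x$ of class $y$, a class $y'\ne y$, and vectors $\mathbf w\in W_y$ and $\mathbf w'\in W_{y'}$ such that

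$$|\mathbf x\wedge\mathbf w|=|\mathbf x\wedge\mathbf w'|+\varepsilon<M.\tag{2}$$

This does not depend on the order of presentation.

**Lemma 2** *Fix $\beta$ and $\beta_0$. A given training set has a match tie for only countably many $\varepsilon$. For given $\varepsilon$, $M$, number of patterns and class labels, the attribute values that produce a match tie form a set of Lebesgue measure zero.*

**Proof:** The first statement follows from countability.

For the second, induction shows that every component of a vector in $W_y$ has the form

$$w_f=1-\sum_{\mathbf p}c_{\mathbf p}(1-p_f).$$

The sum is over the patterns of class $y$. The coefficients, which depend on $f$, are non-negative, have sum at most 1, and lie in the countable ring $\mathbb Z[\beta,\beta_0]$.

Put $F=\{f:w_f<x_f\}$ and $F'=\{f:w'_f<x_f\}$. Equation (2) gives $F'\neq\emptyset$ and

$$\sum_{f\in F'}(x_f-w'_f)=\sum_{f\in F}(x_f-w_f)+\varepsilon.$$

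This is one of countably many affine equations in the attribute values. It remains to show that it is not an identity.

Take $f\in F'$, and let $\bar f$ be the complementary component. Let $c$ and $\bar c$ be the coefficient vectors of $w'_f$ and $w'_{\bar f}$. Since $w'_f<1$, we have $c\ne0$. For $\mathbf p$ of class $y'$, the variable $p_f$ occurs only on the left. Its coefficient is $-c_{\mathbf p}$ if $\bar f\notin F'$, and $\bar c_{\mathbf p}-c_{\mathbf p}$ if $\bar f\in F'$. In the latter case, $c=\bar c$ would give

$$w'_f+w'_{\bar f}=2-\sum_{\mathbf p} c_{\mathbf p}\ge1=x_f+x_{\bar f},$$

contrary to $f,\bar f\in F'$. So some coefficient is non-zero. □

Without match ties, match tracking cannot separate two categories of the correct class whose matches are nearly equal.

**Lemma 3** *If there is no match tie, there is a $\gamma>0$ for which the following hold whenever $\mathbf x$ resonates with a category $J$.*

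*(a) If $K$ made a wrong prediction in that trial, then $|\mathbf x\wedge\mathbf w_J|>|\mathbf x\wedge\mathbf w_K|+\varepsilon+\gamma$.*

*(b) If $J'$ has the class of $\mathbf x$ and $|\mathbf x\wedge\mathbf w_{J'}|\ge\max(\rho M,\,|\mathbf x\wedge\mathbf w_J|-\gamma)$, then $T(\mathbf x,\mathbf w_{J'})\le T(\mathbf x,\mathbf w_J)$.*

**Proof:** Suppose no $\gamma$ satisfies (a). By compactness there are a fixed $\mathbf x$ and sequences $\mathbf w_n\to\mathbf w$ in $W_y$ and $\mathbf w_n'\to\mathbf w'$ in $W_{y'}$ for which $|\mathbf x\wedge\mathbf w_n|-|\mathbf x\wedge\mathbf w'_n|-\varepsilon$ is positive and tends to zero. The limits satisfy the equality in (2). By lemma 1, for large $n$,

$$|\mathbf x\wedge\mathbf w'|+\varepsilon\le|\mathbf x\wedge\mathbf w_n'|+\varepsilon<|\mathbf x\wedge\mathbf w_n|\le M.$$

This is a match tie, so (a) holds for some $\gamma$.

In (b), a more active $J'$ would be examined before $J$. By (a) it would pass, and it would resonate in place of $J$. □

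## 4 Conditions for self-stabilisation

### 4.1 Conditions under which the network *always* self-stabilises

**Theorem 1** *Suppose that the training set has no match tie, and that at least one of the following holds:*

*(i) $\alpha\le\rho/2$;*

*(ii) no two patterns of the same class agree in any attribute.*

*Then the network self-stabilises on every training sequence.*

Condition (ii) fails only on a set of measure zero. Lemma 2 therefore gives the following.

**Corollary 1** *For every setting of the parameters and almost every training set, the network self-stabilises on every training sequence. If $\alpha\le\rho/2$, the same holds for each training set and all but countably many $\varepsilon$.*

The first statement also covers zero baseline vigilance. If all attributes lie in $(0,1)$, all matches are bounded away from zero, and a small enough $\rho>0$ acts exactly like $\rho=0$.

To prove the theorem, we assume in sections 4.1.1 to 4.1.3 that infinitely many categories are committed. They must accumulate somewhere, and we show that the older ones would block the approach of the newer ones. Section 4.1.4 deals with wrong predictions.

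#### 4.1.1 Accumulation of categories

Some pattern $\mathbf x^0$ commits infinitely many categories, all with the same initial weight $\mathbf w^0$. By lemma 1, we can select among them a family $1,2,3,\dots$, numbered in order of commitment, whose limit weights satisfy

$$\mathbf z_j\to\mathbf z,\qquad\mathbf z_j\ge\mathbf z.$$

Note that $|\mathbf z|\ge\rho M$. We use this $\mathbf z$ in (1), and consider only members of this family and patterns of their class.

We have $\mathbf z\ne\mathbf w^0$. Otherwise category 1 would keep the weight $\mathbf w^0$ forever. It would match $\mathbf x^0$ perfectly and have activation at least $T_0$, so $\mathbf x^0$ could never commit another category.

Call a pattern *inner* if $\mathbf x\ge\mathbf z$, and *outer* otherwise. An outer pattern has $x_f<z_f$ for some $f$, and each of its resonances lowers $w_f$ by at least $\beta(z_f-x_f)$. So category $j$ has only finitely many resonances with outer patterns. Let $\mathbf u_j$ be its weight after the last one, or $\mathbf w^0$ if there is none.

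We claim that $\liminf_j|\mathbf u_j-\mathbf z|>0$. If not, pass to a subsequence along which $\mathbf u_j\to\mathbf z$, the last outer pattern is a fixed $\mathbf x$, and the weights $\mathbf u_j'$ just before that resonance converge to some $\mathbf u'$. Then

$$|\mathbf x\wedge\mathbf u'|=|\mathbf x\wedge\mathbf z|\ge\rho M,\qquad|\mathbf u'|>|\mathbf z|,$$

so $T(\mathbf x,\mathbf z)>T(\mathbf x,\mathbf u')$. Fix $i$ with $T(\mathbf x,\mathbf z_i)>T(\mathbf x,\mathbf u')$. For large $j$, category $i$ is more active than category $j$ in the trial in question. Its match is at least $|\mathbf x\wedge\mathbf z|$, which is at least $\max(\rho M,|\mathbf x\wedge\mathbf u_j'|-\gamma)$. This contradicts lemma 3(b).

After discarding finitely many categories, we may thus assume $|\mathbf u_j-\mathbf z|\ge r_0>0$ for all $j$.

Call an inner pattern *persistent* if it has an infinite sequence of resonances along which the total gap of the resonating category tends to zero. Let $P$ be the set of persistent patterns, and put

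$$c=\frac{(1-\theta)\beta^2}{32M^2}.$$

Choose $r>0$ smaller than $r_0$, $\gamma$, $cE/4$ and every positive difference $x_f-z_f$ with $\mathbf x$ inner. Call a category *close* when $G\le r$. Decreasing $r$ if necessary, we may assume that after some time only persistent patterns resonate with close categories.

Since $r<r_0$, a close category resonates only with inner patterns. For inner $\mathbf x$, let $F_{\mathbf x}=\{f:x_f=z_f\}$. For a close category, the quantity $\delta$ in (1) is the sum $\delta_{\mathbf x}$ of its gaps in $F_{\mathbf x}$. Resonance with $\mathbf x$ multiplies these gaps by $\lambda$ and changes nothing else. Write

$$p_{\mathbf x}=\theta G-\delta_{\mathbf x},\qquad\text{so that }|p_{\mathbf x}|\le G.$$

The match of an inner pattern with a close category lies between $|\mathbf z|$ and $|\mathbf z|+r$. Lemma 3(b) and (1) therefore give the following rule. If $A$ and $B$ are close and $\mathbf x$ resonates with $A$, then

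$$\frac{p^A_{\mathbf x}}{E+G^A}\ge\frac{p^B_{\mathbf x}}{E+G^B}.\tag{3}$$

Finally, resonance with an inner pattern leaves at least the fraction $\lambda$ of every gap, whether or not the category is close. Hence total gaps never vanish in finite time. Also, every category $j$ of large index first becomes close at a time $t_j$ at which

$$\lambda r<G\le r,\tag{4}$$

and $t_j\to\infty$.

#### 4.1.2 Proof under condition (i)

Here $\theta<\alpha/(\rho M)\le1/(2M)$. Put $v=\lambda r/(2M)$.

By (4), the largest gap of category $j$ exceeds $v$ at time $t_j$. For large $j$, a later resonance with some $\mathbf x$ first brings it below $v$. Just before that resonance a largest gap lies in $F_{\mathbf x}$, so $\delta_{\mathbf x}\ge G/(2M)$ and $G\ge v$. Consequently

$$\frac{p_{\mathbf x}}{E+G}\le-\kappa,\qquad\text{where }\kappa=\Big(\frac1{2M}-\theta\Big)\frac{v}{E+r}>0.$$

Now fix $i$ with $|\mathbf z_i-\mathbf z|<\min(r,\kappa E)$. At all late times category $i$ is close and has $p_{\mathbf x}/(E+G)>-\kappa$. For large $j$ this contradicts (3).

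#### 4.1.3 Proof under condition (ii)

Now the sets $F_{\mathbf x}$ are pairwise disjoint. For two close categories define

$$\Phi=\sum_{\mathbf x\text{ inner}}\big(\delta^A_{\mathbf x}-\delta^B_{\mathbf x}\big)^2-\theta\big(G^A-G^B\big)^2.$$

This quadratic form need not be positive, but up to a small error it increases with every resonance.

**Lemma 4** *Let $A$ and $B$ be distinct and close at time $t$, with total gaps $G^A=\Gamma\ge G^B$. If the limit of $G^A$ is at most $\Gamma/2$, then $\Phi(\infty)-\Phi(t)\ge c\Gamma^2$.*

**Proof:** Suppose that $\mathbf x$ later resonates with $A$. Then $\delta^A_{\mathbf x}$ and $G^A$ both fall by $\sigma=\beta\delta_{\mathbf x}^A$. By disjointness nothing else in $\Phi$ changes, so $\Phi$ changes by

$$(1-\theta)\sigma^2+2\sigma\big(p_{\mathbf x}^A-p_{\mathbf x}^B\big).$$

By (3),

$$p_{\mathbf x}^A-p_{\mathbf x}^B\ge p_{\mathbf x}^B\,\frac{G^A-G^B}{E+G^B}\ge-\frac{\Gamma^2}{E}.$$

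The same estimates hold with $A$ and $B$ exchanged. All the steps $\sigma$ together sum to at most $2\Gamma$, so

$$\Phi(\infty)-\Phi(t)\ge(1-\theta)\sum\sigma^2-4\Gamma^3/E.$$

At most $2M$ of the sets $F_{\mathbf x}$ are non-empty, so $A$ loses at least $\Gamma/(4M)$ in one of them. Its first resonance after time $t$ with the corresponding pattern has $\sigma\ge\beta\Gamma/(4M)$. The first term on the right is therefore at least $2c\Gamma^2$. The subtracted term is at most $c\Gamma^2$, because $\Gamma\le r<cE/4$. □

We apply the lemma twice and then derive a contradiction.

*Step 1: $\mathbf z_j=\mathbf z$ for all large $j$.*

Otherwise some $i$ has $0<|\mathbf z_i-\mathbf z|<r$. For $\mathbf x\in P$, apply (3) with $B=i$ along the resonances that make $\mathbf x$ persistent. In the limit we get $\delta_{\mathbf x}\ge\theta G$ at the weight $\mathbf z_i$. Summing over $P$ and using disjointness gives

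$$\theta\cdot\#P\le1.\tag{5}$$

Let $A$ be category $j$, and let $B$ be a category with the smallest total gap at time $t_j$. As $j\to\infty$, that smallest gap tends to zero, since its upper limit is at most $|\mathbf z_k-\mathbf z|$ for each fixed $k$.

For large $j$, the gaps of $A$ outside $\bigcup_{\mathbf x\in P}F_{\mathbf x}$ do not change after $t_j$. Their sum is thus at most $|\mathbf z_j-\mathbf z|=o(1)$. By (5) and the Cauchy–Schwarz inequality,

$$\Phi(t_j)\ge\sum_{\mathbf x\in P}(\delta^A_{\mathbf x})^2-\theta\Big(\sum_{\mathbf x\in P}\delta^A_{\mathbf x}\Big)^2-o(1)\ge-o(1).$$

Also $\Phi(\infty)=o(1)$. But (4) and lemma 4 give $\Phi(\infty)-\Phi(t_j)\ge c\lambda^2r^2$, a contradiction.

*Step 2: the total gaps are geometrically separated.*

Take $n$ categories with limit $\mathbf z$, and wait until all of them are close. For any two of them $\Phi(\infty)=0$. Whenever $G^A\ge G^B$, lemma 4 gives

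$$(G^A-G^B)^2\ge-\Phi\ge c\,(G^A)^2.$$

So from then on, the smallest of the $n$ total gaps is at most $(1-\sqrt c)^{n-1}$ times the largest.

The smallest is positive and tends to zero, so it decreases in some trial $\tau_0$. Say $\mathbf x$ resonates with $B$ in that trial. Let $A$ be the one of the $n$ categories with the largest total gap, $\Gamma$, at the start of that trial. From the start of $\tau_0$ onwards,

$$G^B\le\eta\Gamma,\qquad\text{where }\eta=(1-\sqrt c)^{n-1}/\lambda.$$

We take $n$ so large that

$$\theta\beta(\theta-2\eta)>4\eta+4\eta/\theta.\tag{6}$$

In particular $A\neq B$. Since $r<E$, rule (3) has two consequences for every inner pattern $\mathbf x'$, from $\tau_0$ onwards:

$$\mathbf x'\text{ can resonate with }B\text{ only if }p^A_{\mathbf x'}\le2\eta\Gamma;\tag{7}$$

$$\mathbf x'\text{ can resonate with }A\text{ only if }p^A_{\mathbf x'}\ge-2\eta\Gamma.\tag{8}$$

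*Step 3: $A$ cannot converge to $\mathbf z$.*

By (7), $\delta_{\mathbf x}^A\ge(\theta-2\eta)\Gamma>0$ at $\tau_0$. As $G^A\to0$, there is a first later trial $\tau_1$ in which $\mathbf x$ resonates with $A$. Until then $\delta_{\mathbf x}^A$ is constant. By (8), $\theta G^A\ge(\theta-4\eta)\Gamma$ at the start of $\tau_1$. Thus $G^A$ falls by at most $4\eta\Gamma/\theta$ between the two trials.

Just after $\tau_0$, category $B$ is strictly more active for $\mathbf x$ than $A$ is. At the start of $\tau_1$ it is not. In between, by (1), the activation of $A$ for $\mathbf x$ does not rise. So that of $B$ must fall, which requires a resonance of $B$ with some $\mathbf x'\ne\mathbf x$.

At that moment $p^A_{\mathbf x'}\le2\eta\Gamma$, by (7). Before $\tau_1$ this quantity can rise by at most $4\eta\Gamma/\theta$. Trial $\tau_1$ then lowers it by

$$\theta\beta\delta_{\mathbf x}^A\ge\theta\beta(\theta-2\eta)\Gamma.$$

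By (6), we now have $p^A_{\mathbf x'}<-2\eta\Gamma$. Only a resonance of $A$ with $\mathbf x'$ could raise it again, and (8) forbids that. The inequality therefore holds forever, which contradicts $|p^A_{\mathbf x'}|\le G^A\to0$.

Under either condition, then, only finitely many categories are committed.

#### 4.1.4 Wrong predictions

Suppose infinitely many trials contain a wrong prediction and do not end in the *MTA*. All but finitely many of them end in resonance. So there are fixed $\mathbf x$, $K$ and $J$ such that, infinitely often, $K$ predicts wrongly for $\mathbf x$ and $J$ then resonates. Let $\mathbf z_K$ and $\mathbf z_J$ be their limit weights.

Each of these resonances multiplies $\mathbf w_J-\mathbf x\wedge\mathbf w_J$ by $\lambda$, so $\mathbf z_J\le\mathbf x$. Lemma 3(a) gives $|\mathbf x\wedge\mathbf z_K|\le|\mathbf z_J|-\gamma$. Hence

$$T(\mathbf x,\mathbf z_K)\le\frac{|\mathbf x\wedge\mathbf z_K|}{\alpha+|\mathbf x\wedge\mathbf z_K|}<\frac{|\mathbf z_J|}{\alpha+|\mathbf z_J|}=T(\mathbf x,\mathbf z_J).$$

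So $K$ is eventually never examined before $J$, a contradiction. Theorem 1 is proved. □

### 4.2 Conditions under which self-stabilisation *can* fail

**Theorem 2** *Let $\alpha>0$, $0<\beta<1$ and $0<\rho<1$, and let commitment be fast. In each case below there are a training set with two classes, and a training sequence containing every pattern infinitely often, on which the network commits infinitely many categories and makes infinitely many wrong predictions.*

*(a) $\varepsilon=0$. Six patterns with two attributes suffice.*

*(b) $\alpha(1-\beta)(1-\rho)>2\rho$. The patterns can be binary, and one sequence works for all $0\le\varepsilon<1$.*

Part (a) includes $\alpha\le\rho/2$, so theorem 1 needs its hypothesis on match ties. In part (b) there is no match tie for all but countably many $\varepsilon$, so theorem 1 also needs "(i) or (ii)".

#### 4.2.1 Proof of the choice-independent case

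Take the $3\times2$ checkerboard of points $(ih,jh)$, with $i\in\{0,1,2\}$ and $j\in\{0,1\}$, classed by the parity of $i+j$. Each class has a *middle* point in one row, and a *left* and a *right* point in the other.

Let $\mathbf z$ be the minimum of the six patterns, so $|\mathbf z|=2-3h$. Fix $0<h<1/3$ so small that $|\mathbf z|\ge2\rho$ and $|\mathbf z|/(\alpha+2)\ge2/(\alpha+4)$. Then neither the baseline vigilance nor $T_0$ ever excludes a category.

A *block* is $L$ consecutive presentations of one point. Put $q=\lambda^L$. Only middle points will commit categories. After $\ell$ blocks of its left point and $r$ blocks of its right point, a category is in *state* $(\ell,r)$. Its non-zero gaps are then $hq^\ell$ on the left, $hq^r$ on the right, and $hq^{\ell+r}$ towards the other row. For a left point of either class,

$$hq^\ell\le\delta\le hq^\ell+hq^{\ell+r}.$$

A category *leans left* at depth $d\ge0$ if its state is $(d+1,d)$, and *leans right* at depth $d$ if its state is $(d,d+1)$. In both cases $hq^d\le G\le hq^d(1+2q)$. For a left point and small $q$, (1) gives

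$$\text{leaning left:}\qquad T-(1-\theta)\asymp q^d,\qquad|\mathbf x\wedge\mathbf w|-|\mathbf z|\asymp q^d;\tag{9}$$

$$\text{leaning right:}\qquad(1-\theta)-T\asymp q^d,\qquad|\mathbf x\wedge\mathbf w|-|\mathbf z|\asymp q^{d+1}.\tag{10}$$

Here $\asymp$ means that the ratio lies between positive constants independent of $q$ and $d$. The mirror statements hold for right points. For a middle point, $\delta\le hq^{d+1}$, so the estimates in (9) hold for every leaning category. Fix $L$ so large that, among these quantities, a higher power of $q$ always gives a smaller value.

Suppose that categories $1,\dots,n$ alternate in class and all lean right, with depths satisfying $d_{j-1}=d_j+2$. A *left sweep* presents, for $j=1,\dots,n$ in turn, two blocks of the left point of the class of $j$. We claim that turn $j$ trains category $j$, which then leans left at depth $d_j+1$.

For $j=1$, category 1 is the most active by (10), and it resonates. For $j>1$, categories $1,\dots,j-1$ lean left. By (9), category $j-1$ is examined first. It predicts wrongly, and its match exceeds $|\mathbf z|$ by an amount of order $q^{d_j+3}$. The other left-leaning categories have smaller matches and fail. By (10), category $j$ comes next. Its excess is of order $q^{d_j+1}$, so it resonates. The repetition property completes the turn.

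A *right sweep* is the mirror image of a left sweep.

Now suppose that there are $n\ge0$ categories of alternating class, with category $j$ in state $(2(n-j)+1,\,2(n-j)+2)$. Perform the following round.

1. Make a left sweep.
2. Present the middle point of the class opposite to that of category $n$ (either class if $n=0$). If $n>0$, then by (9) category $n$ is examined first and predicts wrongly, after which all others fail. Category $n+1$ is committed.
3. Present one block of the left point of the new class. The new category has match $|\mathbf z|+h$, larger than any other. If any old category is examined before it, the first is category $n$, whose wrong prediction excludes the other old ones. So the new category resonates and reaches state $(1,0)$.
4. Each category $j$ now leans left at depth $2(n+1-j)$. Make a right sweep.

The hypothesis now holds for $n+1$, so the rounds continue forever. Table 1 shows the first three. This proves (a). □

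| Round | After step | Category 1 | Category 2 | Category 3 |
|---|---|---|---|---|
| 1 | 3 | (1,0) | unused | unused |
| 1 | 4 | (1,2) | unused | unused |
| 2 | 3 | (3,2) | (1,0) | unused |
| 2 | 4 | (3,4) | (1,2) | unused |
| 3 | 3 | (5,4) | (3,2) | (1,0) |
| 3 | 4 | (5,6) | (3,4) | (1,2) |

Table 1: States $(\ell,r)$ of the categories on the checkerboard. Every round adds one category.

#### 4.2.2 Proof of the choice-dependent case

For a large integer $m$, put

$$k=\Big\lfloor\frac{m(1-\rho)}{2\rho}\Big\rfloor,\qquad M=m+2k,\qquad\theta=\frac{\alpha}{\alpha+m},\qquad\Delta=\lceil2\theta k\rceil-1.$$

Then $m\ge\rho M$. As $m\to\infty$, $\theta k$ tends to $\alpha(1-\rho)/(2\rho)$, which exceeds $1/\lambda$. Fix $m$ such that $\theta<1/2$, $\lambda\theta k>1$ and $\Delta\le m$. Note that $2\le\Delta<k$.

Divide the attributes into two sets $U$ and $U'$ of size $k$, and $m$ further attributes. We name a binary pattern by the set of its attributes that equal 1. The first class consists of

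$$\emptyset,\qquad\{f\}\ \ (f\in U),\qquad U\cup\{f\}\ \ (f\in U'),\qquad U'.$$

The second class is a single pattern $S$, made of $\Delta$ of the further attributes.

Let $\mathbf z$ be the minimum of the first class, so $|\mathbf z|=m$. A category committed by $\emptyset$ starts with a gap of 1 for each attribute of $U\cup U'$. For a pattern of the first class, $\delta$ is the sum of the gaps of its attributes, and resonance multiplies those gaps by $\lambda$. The baseline vigilance is always met within this class.

The pattern $S$ is presented first. It commits a category that never changes, and it always returns to that category. For a pattern of the first class with $i$ attributes, (1) gives this category the activation

$$1-\theta+\frac{2\theta k-\Delta-i}{E+2k}.$$

This is above $1-\theta$ for $\emptyset$, at most $1-\theta$ for the other patterns, and strictly below $1-\theta$ for $U'$.

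Call a category of the first class *parked* if its $2k$ gaps have a common value in $(0,g^*]$. We fix $g^*$ so small that:

- for $\emptyset$, a parked category has lower activation and lower match than the category of $S$;
- for $\{f\}$, it has activation below $T^*=1-\theta+(\theta k-1)/(E+2k)$.

For the patterns $U\cup\{f\}$ and $U'$, a parked category has $\delta\ge G/2$, so its activation is below $1-\theta$.

Fix $n_0$ with $k\lambda^{n_0}<\lambda\theta k-1$. Suppose that all categories of the first class are parked, and perform the following round.

1. Present $S$ and then $\emptyset$. For $\emptyset$, the category of $S$ is examined first and predicts wrongly. Since $M-\Delta+\varepsilon<M$, the search continues. The parked categories fail, and a new category $J$ is committed.
2. Present each $\{f\}$ exactly $n_0$ times. Throughout, $J$ has $G\ge k$ and $\delta\le1$. Its activation is at least $T^*$, so it wins.
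3. Make $n$ passes through the $k$ patterns $U\cup\{f\}$. During pass $t+1$, category $J$ has
$$\delta\le\lambda^t(1+k\lambda^{n_0})<\theta k\lambda^{t+1}\le\theta G.$$
So it alone has activation above $1-\theta$, and it wins. Its gaps end at $\lambda^{n_0+kn}$ on $U$ and $\lambda^n$ on $U'$.
4. Present $U'$ exactly $n_0+(k-1)n$ times. As $n\to\infty$, the activation of $J$ for $U'$ at the start of this step tends to $1-\theta>1/2>T_0$. The finitely many other activations are fixed and below $1-\theta$. For large enough $n$, therefore, $J$ wins and ends up parked.

Each round adds one parked category and one wrong prediction. This proves (b), and with it theorem 2. □

### 4.3 Slowly clustered targets and the *MTA*

We now turn to Bartfai's setting. The ART$_b$ module clusters the targets at vigilance $\rho_b<1$, and each target is presented before its input. The module then behaves as the network of section 2 with a single class. The category it selects serves as the class of the input.

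Bartfai (1995, section 6) proposed a *repair*: when the *MTA* occurs, the offending ART$_a$ node is freed and the current pair is learned afresh. Both modules thus learn in every trial. One would like to know whether the repair is eventually no longer needed.

**Theorem 3** *Fix rational parameters $\alpha>0$, $0<\beta<1$ and $0<\rho_b<1$ for ART$_b$. Let both modules use fast commitment, let $\rho_a=1$, let targets precede inputs, and let the repair be used. No algorithm can decide, given a finite non-contradictory list of binary input/target pairs of any dimension, whether its cyclic presentation causes the MTA only finitely often. This holds even for lists on which ART$_b$ commits just two categories.*

The proof uses Bartfai's subset mechanism, in which the more specific of two categories captures a target, to compare integers. Storing integers in exponents is a familiar device in neural simulations (compare Siegelmann and Sontag, 1995). Counter machines have also been embedded in other systems whose state changes monotonically (Ollinger and Theyssier, 2019).

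**Proof:** Give each position in the list its own binary input. The list is then non-contradictory, and each input has its own perfectly matching ART$_a$ category. Because of the repair, the *MTA* occurs at a position exactly when its target selects a different ART$_b$ category from the one it selected in the previous pass. It remains to design the targets.

*The program.* A counter machine has finitely many states and non-negative integer counters. Each rule sets the next state and either tests a counter for zero or adds $-1$, 0 or 1 to it. The machine is *deterministic* if its rules have disjoint domains, and *reversible* if they have disjoint ranges. Morita (1996) showed how to convert any deterministic counter machine into a deterministic reversible one that simulates it. Halting from empty counters is therefore undecidable for such machines. By adding a parity bit to the state, we may assume that every rule changes the state.

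Use one register for each counter and one 0/1 register for each non-initial state, so that all registers start at zero. Add a register $h$, and restrict all the existing rules to $h=0$. For each combination of a state and a zero/non-zero pattern of the counters at which the machine halts, add a rule that increments $h$.

Now exactly one rule applies in each configuration, and the ranges are still disjoint. Each rule adds a fixed vector with entries in $\{-1,0,1\}$. Its domain and its range are conjunctions of conditions of the form $r_i\le c$ or $r_i>c$, with integer constants $c\geq0$.

Write $[\cdot]$ for the indicator of a condition. One machine step can be performed by a fixed sequence of the instructions

$$r_k\leftarrow r_k+[r_i\le c],\qquad r_k\leftarrow r_k+[r_i>c],\qquad r_k\leftarrow r_k-1,\tag{11}$$

where $i\ne k$. To subtract an indicator, add the opposite indicator and then subtract 1. To add or subtract the indicator of a conjunction, sum its separate indicators in a scratch register, test the sum, and subtract them again.

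Give each rule a flag register, initially zero. First add to each flag the indicator of its rule's domain. Then add each rule's vector, conditionally on its flag being positive. Finally subtract from each flag the indicator of its rule's range. This clears the flags, as in Bennett (1973). No register ever becomes negative.

*The two categories.* Let the registers be $r_1,\dots,r_n$, and put $r_0=0$. Take disjoint sets of attributes $R_A$ and $R_B$, each indexed by $0,\dots,n$, and $U_A$ and $U_B$, each of size 3. Put

$$s=2n+5,\qquad M=\lceil s/(1-\rho_b)\rceil,\qquad E=\alpha+M-s.$$

Then $M-s\ge\rho_bM>M-s-1$. By adding unused registers, we may assume $M\ge s+3$ and $E>2\alpha+2$. Attributes outside the four sets are always 0.

Let target $\mathbf b_A$ be 0 on the four sets, and let $\mathbf b_B$ be 1 on them. They will commit categories $A$ and $B$. For $X\in\{A,B\}$, call the $s$ attributes in $R_A\cup R_B\cup U_X$ *free* for $X$. Every target that resonates with $X$ will agree with $\mathbf b_X$ on all other attributes.

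We measure the gaps of $X$ against the vector obtained from $\mathbf b_X$ by setting both components of each free attribute to zero. This vector has norm $M-s$, so all such targets pass the vigilance test. There is one gap for each free attribute, initially 1. Resonance multiplies by $\lambda$ the gaps of the attributes where the target differs from $\mathbf b_X$.

To *pull* a free attribute of $X$, present $\mathbf b_X$ with that attribute flipped. This target has $\delta\le1$ for $X$. It has $\delta\ge2$ for the other category, because of the attributes in $U_X$. Since

$$\frac{\alpha+1}{E}<\min\Big(\frac12,\ \frac{\alpha+2}{E+1}\Big),$$

(1) shows that $X$ resonates, provided the other category is absent or has total gap at most 1. The same argument applies to later presentations of $\mathbf b_X$ itself.

Fix $L$ with $s\lambda^L\le1$. The list opens with $\mathbf b_A$, then $L$ pulls of every free attribute of $A$, then $\mathbf b_B$, and then $L$ pulls of every free attribute of $B$. In the first pass $\mathbf b_B$ does commit a new category, as its match with $A$ is at most $M-s-3<\rho_bM$. After the opening, both total gaps are at most 1.

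*The instructions.* Between instructions we maintain the following encoding, for some integer clock $t$. In each category $X$, attribute $i$ of $R_X$ has gap $\lambda^{t+2r_i}$. The other gaps of $X$, which we call *spare*, are at most $\lambda^t$.

In the first pass, the opening establishes this encoding with all registers zero. In later passes it only adds $L$ to the clock. To decrement $r_k$, pull every gap twice except the two that encode $r_k$, and add 2 to the clock.

For the conditional instructions, let $Z\in\{A,B\}$. The *test target* for $(Z,k)$ agrees with $\mathbf b_A$ on $R_A\cup U_B$ and with $\mathbf b_B$ on $R_B\cup U_A$, except that attribute $k$ of $R_Z$ is flipped. It passes the vigilance test of both categories. If it resonates with $Z$, it multiplies the gap encoding $r_k$ in $Z$ by $\lambda$. All its other effects, on either category, are on spare gaps.

Choose $\{X,Y\}=\{A,B\}$ and proceed as follows.

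1. Pull the gap encoding $r_0$ in $Y$ exactly $2c+1$ times. Leave the gap encoding $r_i$ in $X$ alone. Pull every other gap of both categories $K$ times.
2. Present the test target twice.
3. Pull the gap encoding $r_i$ in $X$ exactly $K$ times, and the gap encoding $r_0$ in $Y$ exactly $K-2c-1$ times.

At the start of step 2,

$$G^X=\lambda^t\big(\lambda^{2r_i}+O(\lambda^K)\big),\qquad G^Y=\lambda^t\big(\lambda^{2c+1}+O(\lambda^K)\big),$$

and both values of $\delta$ are $O(\lambda^{t+K})$. All the implied constants are at most $s$. By (1), $T^X-T^Y$ has the sign of

$$\alpha(G^X-G^Y)-\delta^X(E+G^Y)+\delta^Y(E+G^X).$$

Moreover $|\lambda^{2r_i}-\lambda^{2c+1}|\ge\beta\lambda^{2c+1}$. We can therefore compute a $K>\max(L,2c+1)$, independent of $t$ and of the register values, such that $X$ wins if $r_i\le c$ and $Y$ wins if $r_i>c$. Both activations exceed $1/2>T_0$.

Step 3 restores the encoding with clock $t+K$. The copy of $r_k$ in $Z$ has gained $[r_i\le c]$ if we chose $X=Z$, and $[r_i>c]$ if we chose $Y=Z$. Doing this once with $Z=A$ and once with $Z=B$ implements either conditional instruction in (11).

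*The outcome.* Each pass through the list performs one machine step. If the machine never halts, consecutive passes apply different rules. Some test target that sets a flag then changes category, so the *MTA* occurs in every pass after the first.

If the machine halts, all late passes start from configurations that differ only in the positive value of $h$. This register is compared only with zero. Each position then selects the same category in every late pass, and the *MTA* stops. The list is computable from the machine, so the theorem follows. □

## 5 Discussion

For fixed class labels, corollary 1 gives two ways of securing self-stabilisation with probability one, for all presentation orders at once:

1. Perturb the training patterns once, before training, by arbitrarily small noise that has a joint density and keeps them in the unit cube.
2. Leave the data unchanged, take $\alpha\le\rho/2$, and draw $\varepsilon$ once from a continuous distribution.

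The restriction on $\alpha$ in the second method has the right order in $\rho$. With fast commitment, theorem 2(b) defeats the method on some binary training set, for all $\varepsilon<1$, as soon as

$$\alpha>\frac{2\rho}{(1-\beta)(1-\rho)}.$$

The two bounds differ by the factor $4/((1-\beta)(1-\rho))$, which does not depend on the number of attributes or patterns. We have not located the exact threshold between them.

The results have other limits. Theorem 1 gives no bound on the time to stabilisation, and it does not cover the negative match tracking increments of Carpenter and Markuzon (1998). The sequences in theorem 2 are not periodic, and we do not know whether cyclic presentation with fixed classes can produce infinitely many categories. The constructions in theorems 2 and 3 use arbitrarily small gaps, so a finite-precision implementation will follow them only until rounding intervenes.

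## 6 Conclusion

Decreasing weights alone do not make slow-learning Fuzzy ARTMAP stable. With fast commitment and minimal match tracking, six non-contradictory patterns can generate categories forever. With fixed class labels, however, such failures are confined to a set of training sets of measure zero. Outside it, the number of categories is finite for every order of presentation, and the match tracking anomaly is the only error that can persist.

When slowly clustered targets precede the inputs, the capture mechanism identified by Bartfai can simulate reversible counter machines. No algorithm can then tell, for every training list, whether the repaired network will eventually be free of the anomaly.
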